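# THE NORMAL CONE INTERSECTION FORMULA, DUALITY GAPS AND COPIES OF $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ and $D$ be closed convex subsets of a Banach space $X$ such that $C\cap D\neq\emptyset$ and $N_{C\cap D}(x)=N_C(x)+N_D(x)$ at every point of $C\cap D$. We prove that if $C\cap D$ is bounded and $X$ contains no copy of $c_0$, then the support function of $C\cap D$ is the infimal convolution of the support functions $\sigma_C$ and $\sigma_D$. This fails in every space containing $c_0$. More generally, on a space without $c_0$, a coercive lower semicontinuous convex program with a metrizable locally convex space of parameters has no duality gap if its solvable linear perturbations have none. We also study when the formula forces $\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$ to be weak\* closed. In any Banach space, if $C$ has interior points or $C-C$ is nowhere dense, this happens for every $D$ if and only if each closed convex subset of the boundary of $C$ is weakly compact or lies in a line.

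2020 *Mathematics Subject Classification.* Primary 46N10, 90C25; Secondary 46B20, 49N15.

*Key words and phrases.* Normal cone, closure condition, duality gap, strong conical hull intersection property, weak compactness, spaces not containing $c_0$.

## 1. Introduction

A multiplier rule speaks only of problems that have a solution, whereas a duality theorem also covers those that do not. The aim of this paper is to find out how much duality is nevertheless contained in the normal cone intersection formula.

Let $C$ and $D$ be closed convex subsets of a Banach space $X$ with $C\cap D\ne\emptyset$. The formula, also called the strong conical hull intersection property [1], is
$$N_{C\cap D}(x)=N_C(x)+N_D(x),\qquad \forall x\in C\cap D. \tag{N}$$
Burachik and Jeyakumar [7] derived it from the closure condition
$$\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D\ \text{ is weak}^*\text{ closed}. \tag{CC}$$
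To compare the two, take a continuous linear functional $u$ and consider the model problem
$$\sup\{u(x)\mid x\in C\cap D\} \tag{1}$$
and its dual
$$\inf\{\sigma_C(u_1)+\sigma_D(u_2)\mid u_1+u_2=u\}. \tag{2}$$
Condition (CC) says that, for every $u$, the two values agree and (2) is attained when finite. Formula (N) says the same, but only for those $u$ for which (1) has a solution. Equality of the values for every $u$, without attainment, is the zero duality gap property
$$\sigma_{C\cap D}=\sigma_C\oplus\sigma_D. \tag{Z}$$

Closure conditions have since been extended to functions [5, 8] and shown to characterize stable duality [9]. Subdifferential formulas characterize duality for solvable problems [15], and the absence of gaps has been characterized by means of $\varepsilon$-subdifferentials [3]. The passage from (N) back to (CC) is immediate if $C\cap D$ is weakly compact; see [16] for related results. In Euclidean spaces it was settled by Ernst and Théra [11], who showed that the only obstruction is a half-strip in the boundary of $C$.

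In a nonreflexive space, however, (1) may have no solution even when $C\cap D$ is bounded. The solvable objectives are then dense, but this does not suffice, because the value of (2) need not depend continuously on $u$. Example 3.1 gives a pair in $c_0\times\mathbb R$ with bounded intersection for which (N) holds, (1) has value $1$ and (2) has value $2$.

Our main result is that, for bounded intersections, a copy of $c_0$ is the only possible cause of such a gap. Thus (N) implies (Z) for bounded intersections in $L^1$, in spaces of measures, and in every other weakly sequentially complete space. We deduce this from a theorem on general convex programs (Theorem 3.2), which also covers Fenchel and Lagrange duality for coercive problems. We then extend the theorem of Ernst and Théra to Banach spaces, for sets $C$ that have interior points or for which $C-C$ is nowhere dense (Theorem 4.1). Together these results give the following classification (Theorem 4.2).

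| Implication | Holds if and only if |
|---|---|
| (N) $\Rightarrow$ (CC) for all pairs | $\dim X\le 2$ |
| (N) $\Rightarrow$ (CC) whenever $C\cap D$ is bounded | $X$ is reflexive |
| (N) $\Rightarrow$ (Z) whenever $C\cap D$ is bounded | $X$ contains no copy of $c_0$ |

The main tool is a uniform boundedness principle for the range of a subdifferential (Theorem 3.1). Its model is Fonf's theorem that, in a space without $c_0$, boundedness can be tested on any James boundary of the dual ball; see [12], the related work of Elton [10], and the surveys [13, 17]. That theorem concerns the unit ball, which is supported at each of its boundary points. Our problem arises only when $C\cap D$ has empty interior, so a support point has to be constructed during the argument. From this earlier work we take the use of series with bounded subsums. We combine it with penalty terms like those in the variational principle of Borwein and Preiss [4].

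## 2. Preliminaries

Throughout, $X$ is a real Banach space with dual $X'$. The interior $\operatorname{int}$, the closure $\operatorname{cl}$ and the boundary $\operatorname{bd}$ refer to norm topologies. We say that $X$ **contains no copy of** $c_0$ if no closed subspace of $X$ is isomorphic to $c_0$. By a **pair** we mean two closed convex subsets of $X$ with nonempty intersection.

For a closed convex set $C$, we write $\delta_C$ for its **indicator function** and $\sigma_C(u)=\sup_{x\in C}u(x)$ for its **support function**. Its **normal cone** at $x\in C$ is $N_C(x)=\{u\in X'\mid u(x)=\sigma_C(u)\}$. The conjugate, domain, epigraph and subdifferential of a function $h$ are denoted by $h^*$, $\operatorname{dom}h$, $\operatorname{Epi}h$ and $\partial h$. The set
$$R(\partial h)=\bigcup_{x\in X}\partial h(x)$$
consists, for proper $h$, of those $u$ for which $h-u$ attains its infimum. The **infimal convolution** is $(f\oplus g)(z)=\inf_x\{f(x)+g(z-x)\}$.

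A proper lower semicontinuous (lsc) convex function $h$ is **coercive** if $h\ge\alpha\|\cdot\|-\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$. This is equivalent to boundedness of its sublevel sets. Moreover, $h-u$ is coercive exactly when $u\in\operatorname{int}\operatorname{dom}h^*$.

We use the following known results.

**(F1)** [7, Lemma 3.1 and Proposition 3.1]. For every pair, $\operatorname{Epi}\sigma_{C\cap D}$ is the weak\* closure of $\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$. Hence (CC) means that these two sets coincide, and it implies (N) and (Z). Condition (CC) holds if one of the two sets meets the interior of the other.

**(F2)** (Brøndsted and Rockafellar [6].) If $h$ is proper, lsc and convex on $X$, then $R(\partial h)$ is norm dense in $\operatorname{dom}h^*$.

**(F3)** [19, Chapter 2]. If $h$ is proper and convex and $\varphi$ is finite, continuous and convex, then $\partial(h+\varphi)=\partial h+\partial\varphi$. An extended-real-valued convex function on a separated locally convex space equals its biconjugate at every point where it is finite and lsc.

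**(F4)** (Bessaga and Pełczyński [2].) Suppose that $X$ contains no copy of $c_0$ and that the sums $\sum_{l\in I}y_l$, over finite sets $I\subset\mathbb N$, are uniformly bounded. Then $\sum_l y_l$ converges unconditionally. In particular,
$$\sup\Big\{\Big\|\sum_{l\in I}y_l\Big\|\ \Big|\ I\text{ finite},\ I\subset\{k+1,k+2,\dots\}\Big\}\to0\qquad(k\to\infty).$$

**(F5)** (James [14].) A nonempty bounded closed convex subset of $X$ is weakly compact if every element of $X'$ attains its supremum on it.

We also record the familiar easy case of the converse.

**Lemma 2.1.** *If a pair satisfies* (N) *and $C\cap D$ is weakly compact or lies in a line, then* (CC) *holds.*

*Proof.* Let $(u,\rho)\in\operatorname{Epi}\sigma_{C\cap D}$. In either case $u$, being bounded above on $C\cap D$, attains its supremum at some $x\in C\cap D$. By (N), $u=u_1+u_2$ with $u_1\in N_C(x)$ and $u_2\in N_D(x)$. Thus $\sigma_C(u_1)+\sigma_D(u_2)=u(x)\le\rho$, and so $(u,\rho)\in\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$. Now apply (F1). $\square$

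## 3. The intersection formula and duality gaps

In this section we show that, on a space without $c_0$, the solvable perturbations of a coercive convex program detect any duality gap. We first prove that subgradients suffice to test boundedness.

**Theorem 3.1.** *Let $X$ contain no copy of $c_0$, let $h:X\to\mathbb R\cup\{+\infty\}$ be proper, lsc, convex and coercive, and let $\varepsilon>0$. If a sequence $(w_n)$ in $X$ satisfies*
$$\sup_n u(w_n)<+\infty\qquad\text{for every }u\in R(\partial h)\text{ with }\|u\|<\varepsilon,$$
*then $(w_n)$ is bounded.*

*Proof.* Suppose not. After passing to a subsequence, we may assume that $0<\|w_n\|\to\infty$. Put $e_n=w_n/\|w_n\|$.

*Step 1: Normalization.* Choose $0<\alpha<\varepsilon/3$ and $\beta$ with $h\ge\alpha\|\cdot\|-\beta$, and replace $h$ by $(h+\beta)/\alpha$. Then $h\ge\|\cdot\|$ and
$$\sup_n u(w_n)<+\infty\qquad\text{for every }u\in R(\partial h)\text{ with }\|u\|\le3. \tag{3}$$
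Each such $u$ satisfies $\limsup_n u(e_n)\le0$. The unit ball of $X'$ lies in $\operatorname{dom}h^*$, so by (F2) the same inequality holds for every $u$ in this ball. Applying it to $u$ and $-u$, we see that $e_n\to0$ weakly.

Fix $M>\max\{1,(h\oplus\|\cdot\|)(0)\}$.

*Step 2: States and updates.* A *state* consists of

- a *position* $z\in X$ and an integer $i\ge0$;
- points $\xi_1,\dots,\xi_i\in X$ of norm less than $M$;
- positive weights $a_1,\dots,a_{i+1}$ with $a_1=1$ and $a_{j+1}\le a_j/2$.

For $0\le j\le i$, put
$$\varphi_j=\|\cdot\|+\sum_{l=1}^{j}a_l\|\cdot-\xi_l\|,\qquad m_j=h\oplus\varphi_j .$$
These functions are finite, convex and $3$-Lipschitz, and $\|\cdot\|\le m_0\le\dots\le m_i$.

The *slack* of the state is $b=M-m_i(z)$. The state is *admissible* if $b>0$ and
$$m_{j-1}(z)>M-\frac{a_j}{j},\qquad 1\le j\le i. \tag{4}$$
The position of an admissible state has norm less than $M$. An admissible state is *ripe* if $b<a_{i+1}/(i+1)$.

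A ripe state is *updated* as follows. Choose $\xi_{i+1}$ such that
$$d:=M-h(z-\xi_{i+1})-\varphi_i(\xi_{i+1})\in[b/2,\,b]. \tag{5}$$
Set $a_{i+2}=d/(8M)$, keep $z$, and replace $i$ by $i+1$. We call $d$ the *margin* of the update.

Since $d>0$, we have $\|\xi_{i+1}\|<M$. Since $d<a_{i+1}$, we have $a_{i+2}\le a_{i+1}/2$. The new slack lies in $[d,b]$, because the new penalty term vanishes at $\xi_{i+1}$. The additional inequality in (4) is just ripeness. So the result is an admissible state. For it to become ripe again at some other position, its slack must fall below $a_{i+2}/(i+2)$, which is at most $d/16$.

*Step 3: A tree of states.* We construct vectors $y_1,y_2,\dots$ and a binary tree of admissible states. The states at level $k$ will have the positions $\sum_{l\le k}\theta_ly_l$, where $\theta\in\{0,1\}^k$. The root has $z=0$ and $i=0$. It is admissible by the choice of $M$.

Suppose that level $k$ has been constructed. Let $\Delta_k>0$ be the minimum of $1$ and all margins used up to and including that level. Choose $n$ so large that

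(a) $2M/\|w_n\|\le2^{-k-1}\Delta_k$;

(b) for every state at level $k$, the inequalities (4) remain true when $z$ is replaced by $z+te_n$ with $0\le t\le2M$.

To see that (b) can be achieved, note that only finitely many strict inequalities are involved. For $v\in\partial m_{j-1}(z)$ we have $m_{j-1}(z+te_n)\ge m_{j-1}(z)-2M|v(e_n)|$, and $v(e_n)\to0$.

Let $\psi(t)$ be the minimum of $M-m_i(z+te_n)$ over the states at level $k$. This function is continuous and $\psi(0)>0$. Also $\psi(2M)<0$, since $m_i(z+2Me_n)\ge\|z+2Me_n\|>M$. Choose $t\in[0,2M]$ with $0<\psi(t)<1/(k+1)$, and put $y_{k+1}=te_n$.

Each state at level $k$ now receives two children. They are copies of it with the positions $z$ and $z+y_{k+1}$, and both are admissible. Update each child once if it is ripe. This completes level $k+1$.

Updates do not increase the slack, so each level $k\ge1$ contains a state with slack less than $1/k$. By (a), we also have
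$$y_l=s_lw_{n_l}\quad\text{for some index }n_l,\qquad 0\le s_l\le2^{-l}\Delta_{l-1}. \tag{6}$$

*Step 4: A branch with infinitely many updates.* Every finite subsum of $\sum y_l$ is the position of an admissible state, so it has norm less than $M$. By (F4) the series converges unconditionally. Let $\eta_k$ be the supremum displayed in (F4), so that $\eta_k\to0$.

We claim that *if a state at level $k$ has slack $b\ge12\eta_k$, then all its descendants have slack at least $b/8$.*

Follow a path starting at this state. Any two positions on the path are at most $\eta_k$ apart, so a fixed $3$-Lipschitz function varies by at most $b/4$ along it. Until the first update on the path, the slack therefore lies in $[3b/4,5b/4]$. If there is a first update, its margin satisfies $3b/8\le d\le5b/4$. From then until the next update, the slack is at least $d-b/4\ge b/8$. A next update would require a slack below $d/16\le5b/64<b/8$, so there is none. This proves the claim.

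Call a state *critical* if the slacks of its descendants have infimum $0$. The root is critical, and every critical state has a critical child. Hence there is an infinite branch of critical states. By the claim, its slack at level $k$ is less than $12\eta_k$, and so tends to $0$. If the branch contained only finitely many updates, its ripeness threshold would eventually be a fixed positive number. The slack would fall below this number and cause another update. Thus the branch contains infinitely many updates.

*Step 5: Passage to the limit.* From now on all data refer to this branch. Its positions $z_k$ converge to a point $\bar z$. Suppose that the $i$-th update takes place at level $k_i$ and has margin $d_i$, and put $x_i=z_{k_i}-\xi_i$. Then
$$h(x_i)+\varphi_{i-1}(\xi_i)=M-d_i,\qquad a_{i+1}=\frac{d_i}{8M}.$$
For $j<i$, (4) gives
$$M>h(x_i)+\varphi_{i-1}(\xi_i)\ge m_{j-1}(z_{k_i})+a_j\|\xi_i-\xi_j\|>M-\frac{a_j}{j}+a_j\|\xi_i-\xi_j\| .$$
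Thus $\|\xi_i-\xi_j\|<1/j$. So $(\xi_i)$ converges to some $\bar\xi$, and $x_i\to\bar x:=\bar z-\bar\xi$.

Let $\varphi=\lim_j\varphi_j$, which is finite, convex and $3$-Lipschitz. We have
$$\varphi(\xi_i)-\varphi_{i-1}(\xi_i)=\sum_{l>i}a_l\|\xi_i-\xi_l\|\le4Ma_{i+1}=\frac{d_i}{2},$$
and therefore
$$h(x_i)+\varphi(\xi_i)\le M-\frac{d_i}{2}. \tag{7}$$
By lower semicontinuity, $h(\bar x)+\varphi(\bar\xi)\le M$. On the other hand, passing to the limit in (4) gives
$$(h\oplus\varphi)(\bar z)\ge m_{j-1}(\bar z)\ge M-\frac{a_j}{j}\qquad\text{for all }j.$$
Hence $\bar x$ minimizes $x\mapsto h(x)+\varphi(\bar z-x)$, and the minimum is $M$. By (F3) there is $u\in\partial h(\bar x)\cap\partial\varphi(\bar\xi)$. Since $\|u\|\le3$, (3) shows that $S:=\max\{0,\sup_nu(w_n)\}$ is finite.

Adding the two subgradient inequalities yields
$$h(x_i)+\varphi(\xi_i)\ge M-u(\bar z-z_{k_i}).$$
The vector $\bar z-z_{k_i}$ is the sum of a subseries of $\sum_{l>k_i}y_l$, and $\Delta_{l-1}\le d_i$ for $l>k_i$. From (7) and (6) we obtain
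$$\frac{d_i}{2}\le u(\bar z-z_{k_i})\le S\sum_{l>k_i}s_l\le S\,2^{-k_i}d_i .$$
This is impossible for large $i$, since $d_i>0$ and $k_i\to\infty$. $\square$

We now derive the main result, in the usual perturbational setting. Let $Y$ be a metrizable locally convex space and let $\Phi:X\times Y\to\mathbb R\cup\{+\infty\}$ be convex. For $u\in X'$, consider the problems
$$(P_u)\quad\inf_{x\in X}\{\Phi(x,0)-u(x)\},\qquad\qquad (D_u)\quad\sup_{\lambda\in Y'}\{-\Phi^*(u,\lambda)\}.$$

**Theorem 3.2.** *Let $X$ contain no copy of $c_0$, let $Y$ and $\Phi$ be as above, and let $h=\Phi(\cdot,0)$ be proper, lsc and coercive. Suppose that, for some $\varepsilon>0$, the problems $(P_u)$ and $(D_u)$ have the same value whenever $\|u\|<\varepsilon$ and $(P_u)$ has a solution. Then $(P_0)$ and $(D_0)$ have the same value.*

*Proof.* The value function $V(y)=\inf_x\Phi(x,y)$ is convex, and $\mu:=V(0)=-h^*(0)$ is finite. The value of $(D_0)$ is $V^{**}(0)$. By (F3) it suffices to show that $V$ is lsc at $0$.

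Suppose that it is not. Since $Y$ is metrizable, there are $\gamma>0$, a sequence $y_n\to0$ and points $w_n\in X$ with $\Phi(w_n,y_n)\le\mu-\gamma$. For all $u\in X'$ and $\lambda\in Y'$,
$$u(w_n)+\lambda(y_n)\le\Phi^*(u,\lambda)+\mu-\gamma .$$
Let $n\to\infty$ and then take the infimum over $\lambda$. The hypothesis gives
$$\limsup_nu(w_n)\le h^*(u)+\mu-\gamma<+\infty\qquad\text{for }u\in R(\partial h),\ \|u\|<\varepsilon. \tag{8}$$
By Theorem 3.1, $L:=\sup_n\|w_n\|$ is finite.

By (F2) there are $u_k\in R(\partial h)$ with $\|u_k\|\to0$. Since $h$ is coercive, $h^*$ is bounded above near $0$, and hence norm continuous at $0$. For large $k$, (8) gives
$$-L\|u_k\|\le h^*(u_k)+\mu-\gamma.$$
In the limit we get $0\le-\gamma$, a contradiction. $\square$

Equivalently, if such a program has a duality gap, then there are arbitrarily small linear perturbations of it that have both a gap and an optimal solution. In particular, a multiplier rule for these perturbations excludes the gap.

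**Corollary 3.1.** *Let $X$ contain no copy of $c_0$. Let $f_1,\dots,f_m$ be proper lsc convex functions on $X$ whose sum $f$ is proper, and suppose that*
$$\partial f(x)=\partial f_1(x)+\dots+\partial f_m(x),\qquad\forall x\in\operatorname{dom}f.$$
*Then $f^*=f_1^*\oplus\dots\oplus f_m^*$ on $\operatorname{int}\operatorname{dom}f^*$.*

*Proof.* Let $u_0\in\operatorname{int}\operatorname{dom}f^*$. Take $Y=X^{m-1}$ and
$$\Phi(x,y_2,\dots,y_m)=f_1(x)-u_0(x)+\sum_{j\ge2}f_j(x+y_j).$$
Then $\Phi(\cdot,0)=f-u_0$ is coercive, and
$$\Phi^*(u,\lambda)=f_1^*\Big(u+u_0-\sum_{j\ge2}\lambda_j\Big)+\sum_{j\ge2}f_j^*(\lambda_j).$$
If $x$ solves $(P_u)$, then $u+u_0=\sum_{j\ge1}\lambda_j$ with $\lambda_j\in\partial f_j(x)$. Hence
$$\sum_{j\ge1}f_j^*(\lambda_j)=(u+u_0)(x)-f(x)=f^*(u+u_0),$$
so $(P_u)$ and $(D_u)$ have the same value. Theorem 3.2 gives the required equality at $u_0$. $\square$

**Corollary 3.2.** *Let $X$ contain no copy of $c_0$, and let the pair $C,D$ satisfy* (N).

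(i) *If $C\cap D$ is bounded, then* (Z) *holds. In particular, $\operatorname{dom}\sigma_C+\operatorname{dom}\sigma_D=X'$.*

(ii) *If $f:X\to\mathbb R$ is continuous and convex and $f+\delta_{C\cap D}$ is coercive, then*
$$\inf_{C\cap D}f=\sup_{u_1,u_2\in X'}\{-f^*(-u_1-u_2)-\sigma_C(u_1)-\sigma_D(u_2)\}.$$

*Proof.* For (i), apply Corollary 3.1 to $\delta_C$ and $\delta_D$, noting that $\sigma_{C\cap D}$ is finite everywhere. For (ii), the functions $f,\delta_C,\delta_D$ satisfy the sum formula by (N) and (F3). Apply Corollary 3.1 at the origin of $X'$. $\square$

The last assertion of (i) is an interior-point-like condition for the dual problem. So, in this setting, (N) forces such a condition on the dual side even when none holds on the primal side.

We next consider Lagrange duality. Let $S$ be a convex cone containing $0$ in a metrizable locally convex space $Y$, and let $S^+=\{\lambda\in Y'\mid\lambda\ge0\text{ on }S\}$. Let $g:X\to Y$ be $S$-convex, that is, let the set $\{(x,y)\mid y-g(x)\in S\}$ be convex. Put $A=\{x\mid g(x)\in-S\}$.

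**Corollary 3.3.** *Let $X$ contain no copy of $c_0$, and let $f$ be a proper convex function such that $f+\delta_A$ is proper, lsc and coercive. Suppose that, whenever $u\in X'$ and $x$ minimizes $f-u$ on $A$, there is $\lambda\in S^+$ such that $\lambda(g(x))=0$ and $x$ minimizes $f-u+\lambda\circ g$ on $X$. Then*
$$\inf_Af=\sup_{\lambda\in S^+}\ \inf_{x\in X}\{f(x)+\lambda(g(x))\}.$$

*Proof.* Let $\Phi(x,y)=f(x)$ if $g(x)+y\in-S$, and $\Phi(x,y)=+\infty$ otherwise. Then $-\Phi^*(u,\lambda)$ equals $\inf_X(f-u+\lambda\circ g)$ for $\lambda\in S^+$, and equals $-\infty$ for all other $\lambda$. Apply Theorem 3.2. $\square$

Taking $Y=\mathbb R^{\mathbb N}$ covers countably many inequality constraints with finitely supported multipliers.

The following example shows that the assumption on $X$ cannot be dropped.

**Example 3.1.** For $x\in c_0$ let $a(x)=\sum_{n\ge1}2^{-n}x_n$. In $c_0\times\mathbb R$, put
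$$C=\{(x,t)\mid a(x)\le2,\ \ |x_n|\le1+4^nt\ \ \forall n\},\qquad D=c_0\times\{0\}.$$
Then $C\cap D=B\times\{0\}$, where $B$ is the closed unit ball of $c_0$.

Let $(u,\lambda)\in N_{C\cap D}(x,0)$. Then $u(x)=\|u\|_1$, so $u$ is supported on the finite set where $|x_n|=1$. Consequently $(u,-\sum_n4^n|u_n|)\in N_C(x,0)$. This functional differs from $(u,\lambda)$ by an element of $\{0\}\times\mathbb R=N_D(x,0)$. Hence (N) holds.

Clearly $\sigma_{C\cap D}(a,0)=1$. If $e_n$ denotes the $n$-th unit vector, then $(2^{n+1}e_n,2^{1-n})\in C$. So $\sigma_C(a,\lambda)\ge2$ for every $\lambda\in\mathbb R$, with equality for $\lambda=0$. Since $\sigma_D$ is the indicator function of $\{0\}\times\mathbb R$, we get
$$(\sigma_C\oplus\sigma_D)(a,0)=2>1=\sigma_{C\cap D}(a,0).$$

## 4. Necessity of the closure condition

We now fix $C$ and ask whether (N) implies (CC), or (Z), for every $D$. Our counterexamples come from a two-dimensional linear image of a subset of $C$.

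**Lemma 4.1.** *Let $E$ be a closed convex subset of $X$ that is neither weakly compact nor contained in a line. Then there are continuous affine functions $p,q,r$ on $X$, with $p>0$ on $E$, and points $x_\tau^+,x_\tau^-\in E$ for $0<\tau\le1$, such that*
$$q(x_\tau^\pm)=\pm\tau,\qquad s\,p(x_\tau^\pm)-s^2r(x_\tau^\pm)\le\frac\tau2\quad\text{for }0<s\le\tfrac12 . \tag{9}$$
*If $E$ is unbounded, we can arrange in addition that $p=1$ and $(r,q)(E)\supset[0,\infty)\times[-1,1]$.*

*Proof.* If $E$ is bounded, use (F5) to choose $w\in X'$ that does not attain its supremum on $E$. Otherwise use the uniform boundedness principle to choose $w$ unbounded on $E$. In both cases $w$ is not constant on $E$. Since $\operatorname{span}(E-E)$ has dimension at least two, there is $w'\in X'$ such that $(w,w')$ maps this span onto $\mathbb R^2$. The convex set $Q=(w,w')(E)$ then has interior points. We regard affine coordinates on $\mathbb R^2$ as functions on $X$ by composing them with $(w,w')$.

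Suppose that $E$ is bounded. Then $\operatorname{cl}Q$ contains a point $P$ with first coordinate $\sigma_E(w)$, while every point of $Q$ has a smaller first coordinate. Take a nondegenerate segment in $\operatorname{int}Q$ on which the first coordinate is constant. Choose affine coordinates $(p,q)$ in which $P=(0,0)$ and the ends of the segment are $(1,\pm1)$. Then $p$ is a positive multiple of $\sigma_E(w)-w$, so $p>0$ on $E$. The points $(\tau,\pm\tau)$ lie in $\operatorname{int}Q$. Let $x_\tau^\pm\in E$ be preimages of them, and take $r=0$.

Suppose that $E$ is unbounded. Then $\operatorname{cl}Q$ has a nonzero recession direction, which is also a recession direction of $\operatorname{int}Q$. Hence $Q$ contains $[0,\infty)\times[-1,1]$ in suitable affine coordinates $(r,q)$. Take $p=1$, and let $x_\tau^\pm\in E$ be preimages of $(1/\tau,\pm\tau)$. Then (9) follows from $s-s^2/\tau\le\tau/4$. $\square$

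**Proposition 4.1.** *Let $C$ be closed and convex, and let $E\subset C$ be a closed convex set that is neither weakly compact nor contained in a line. Assume one of the following:*

(i) *there are $v\in X'\setminus\{0\}$ and $\gamma\in\mathbb R$ with $v\le\gamma$ on $C$ and $v=\gamma$ on $E$;*

(ii) *$E=C$, and $C-C$ is nowhere dense.*

*Then there is a closed convex set $D$ with $\emptyset\neq C\cap D\subset E$ for which* (N) *holds and* (CC) *fails. If $E$ is unbounded, $D$ can be chosen so that* (Z) *fails as well.*

*Proof.* Put $s_n=2^{-n}$ for $n\ge1$. We first find $e\in X$ and continuous affine functions $\ell_n$ such that
$$|\ell_n|\le s_n^2\ \text{ on }E,\qquad \ell_n(x+te)=\ell_n(x)+t/s_n\quad(x\in X,\ t\in\mathbb R). \tag{10}$$
In case (i), choose $e$ with $v(e)=1$ and put $\ell_n=(v-\gamma)/s_n$.

In case (ii), the set $W=\operatorname{cl}(C-C)$ is convex, symmetric and nowhere dense. By Baire's theorem there is $e\notin\bigcup_{k\ge1}kW$. Separating $s_n^3e$ from $W$, we find $v_n\in X'$ with $v_n(s_n^3e)=s_n^2$ and $|v_n|\le s_n^2$ on $W$. Fix $x_0\in C$ and put $\ell_n=v_n(\cdot-x_0)$.

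With $p,q,r$ as in Lemma 4.1, define
$$g_n=-q+s_np-s_n^2(r+2)-\ell_n,\qquad G=\{x\in X\mid g_n(x)\le0\ \ \forall n\},\qquad K=E\cap G .$$
Let $D=G\cap(E+\mathbb R_+e)$ in case (i), and $D=G$ in case (ii). In case (i) we have $v(x+te)=\gamma+t$ for $x\in E$. It follows that $E+\mathbb R_+e$ is closed and meets $C$ exactly in $E$. So in both cases $D$ is closed and convex, and $C\cap D=K$.

By (10), the following inequalities hold on $E$:
$$-q+s_np-s_n^2(r+3)\ \le\ g_n\ \le\ -q+s_np-s_n^2(r+1). \tag{11}$$
If $x\in K$, then $q(x)\ge s_np(x)-s_n^2(r(x)+3)$, which is positive for large $n$. On the other hand, (9) and (11) give $g_n(x_\tau^+)\le-\tau/2$, so $x_\tau^+\in K$. Therefore
$$q>0\ \text{ on }K,\qquad\inf_Kq=0. \tag{12}$$

*Formula* (N) *holds.* Let $x\in K$. Since $q(x)>0$, (11) provides a neighbourhood $U$ of $x$ and an integer $k$ such that $g_n<0$ on $E\cap U$ for all $n>k$. Put $G_k=\{g_1\le0,\dots,g_k\le0\}$. The sets $K$ and $E\cap G_k$ coincide in $U$, and $x_1^+\in E\cap\operatorname{int}G_k$. By (F1) and the inclusion $D\subset G_k$,
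$$N_K(x)=N_E(x)+N_{G_k}(x)\subset N_E(x)+N_D(x).$$
This proves (N) in case (ii), since the reverse inclusion always holds.

In case (i), let $u\in N_E(x)$ and put $\lambda=\max\{u(e),0\}$. Then $\lambda v\in N_C(x)$. For $x'\in E$ and $t\ge0$ we have
$$(u-\lambda v)(x'+te-x)=u(x'-x)+t(u(e)-\lambda)\le0,$$
so $u-\lambda v\in N_D(x)$. Thus $N_E(x)\subset N_C(x)+N_D(x)$, and (N) follows again.

*Condition* (CC) *fails.* Write $q=q_0-u$ with $q_0\in\mathbb R$ and $u\in X'$. By (12), $\sigma_K(u)=q_0$. If $c\in E$, $t\ge0$ and $c+te\in G$, then $c+te\in D$. Hence every decomposition $u=u_1+u_2$ satisfies
$$\sigma_C(u_1)+\sigma_D(u_2)\ge u_1(c)+u_2(c+te)=q_0-q(c)+t\,u_2(e). \tag{13}$$
Take $c=x_\tau^-$ and $t=(2\tau)^{3/2}$. For $s>0$ we have $s^2+t/s\ge t^{2/3}$. So (9), (10) and (11) give
$$g_n(c+te)\le2\tau-s_n^2-t/s_n\le0,$$
and (13) applies. If (CC) held, then by (F1) some decomposition would satisfy $\sigma_C(u_1)+\sigma_D(u_2)\le q_0$. It would follow that $\tau+(2\tau)^{3/2}u_2(e)\le0$ for all $\tau\in(0,1]$. This is false for small $\tau$.

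*Property* (Z) *fails if $E$ is unbounded.* Given $t>0$, choose $c\in E$ with $q(c)=-1$ and $r(c)=8/t^2$. Since $p=1$,
$$g_n(c+te)\le\frac32-\frac{8s_n^2}{t^2}-\frac{t}{s_n}<0,$$
because at least one of the two subtracted terms is at least $2$. Letting $t\to0$ in (13), we get $\sigma_C(u_1)+\sigma_D(u_2)\ge\sigma_K(u)+1$ for every decomposition of $u$. $\square$

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of a Banach space $X$. Assume that $\operatorname{int}C\ne\emptyset$ or that $C-C$ is nowhere dense.*

(a) *Formula* (N) *implies* (CC) *for every closed convex $D$ meeting $C$ if and only if every closed convex subset of $\operatorname{bd}C$ is weakly compact or lies in a line.*

(b) *Suppose also that $X$ contains no copy of $c_0$. Then* (N) *implies* (Z) *for every closed convex $D$ meeting $C$ if and only if every closed convex subset of $\operatorname{bd}C$ is bounded or lies in a line.*

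*Proof.* Assume the relevant condition on $\operatorname{bd}C$, and let (N) hold. If $D$ meets $\operatorname{int}C$, then (CC) and (Z) hold by (F1). Otherwise $C\cap D\subset\operatorname{bd}C$. The conclusion then follows from Lemma 2.1 in (a), and from Lemma 2.1 and Corollary 3.2(i) in (b).

Conversely, let $E\subset\operatorname{bd}C$ be a closed convex set violating the condition. If $\operatorname{int}C\ne\emptyset$, separation of $E$ from $\operatorname{int}C$ gives $v\ne0$ with $\sup_Cv\le\inf_Ev$. Since $E\subset C$, case (i) of Proposition 4.1 applies. Suppose instead that $C-C$ is nowhere dense. The set $C$ is neither weakly compact nor contained in a line, and it is unbounded if $E$ is. So case (ii) applies with $C$ in place of $E$. $\square$

The assumption on $C$ holds for every closed convex set in a Euclidean space. There, a closed convex set contains a half-strip exactly when it is unbounded and not contained in a line, so (a) reduces to the criterion of Ernst and Théra [11]. In infinite dimensions the assumption holds for all sets with interior points, all centrally symmetric sets, and all sets contained in a closed hyperplane.

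For instance, (CC) is necessary and sufficient for (N) when $C$ is the unit ball of a strictly convex space, reflexive or not, or a Lorentz cone over a Hilbert space. It is not necessary when $C$ is the unit ball of $c_0$, $\ell^1$, $L^1[0,1]$ or $C[0,1]$, since each of these balls has a proper face that is not weakly compact.

We can now prove the classification stated in the introduction.

**Theorem 4.2.** *Let $X$ be a Banach space.*

(i) *Formula* (N) *implies* (CC) *for all pairs in $X$ if and only if $\dim X\le2$. The same is true with* (Z) *in place of* (CC).

(ii) *Formula* (N) *implies* (CC) *for all pairs with bounded intersection if and only if $X$ is reflexive.*

(iii) *Formula* (N) *implies* (Z) *for all pairs with bounded intersection if and only if $X$ contains no copy of $c_0$.*

*Proof.* (i) If $\dim X\le2$, then $C\cap D$ has interior points or lies in a line. So (CC), and hence (Z), follows from (F1) or Lemma 2.1. If $\dim X\ge3$, apply Proposition 4.1 with $C=E$ a closed hyperplane.

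(ii) If $X$ is reflexive, use Lemma 2.1. Otherwise the kernel of a nonzero element of $X'$ is nonreflexive, and Proposition 4.1 applies with $C=E$ the closed unit ball of this kernel.

(iii) One direction is Corollary 3.2(i). If $X$ contains a copy of $c_0$, it has a closed subspace $X_0$ isomorphic to $c_0\times\mathbb R$. Place the pair of Example 3.1 in $X_0$. Its support functions, and membership in its normal cones, depend only on restrictions of functionals to $X_0$. By the Hahn–Banach theorem, every decomposition of $u|_{X_0}$ as a sum of two functionals extends to a decomposition of $u\in X'$. Hence (N) holds in $X$, and any extension of $(a,0)$ has primal value $1$ and dual value $2$. $\square$

## 5. Conclusion and further research

The closure condition combines two assertions: there is no duality gap, and the dual problem is attained. For pairs with bounded intersection, we have shown that the normal cone intersection formula always gives the first exactly in spaces without $c_0$, and always gives both exactly in reflexive spaces. In spaces without $c_0$, the first conclusion extends to the subdifferential sum formula and to Lagrange multiplier rules for coercive problems.

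Two questions remain open here. First, does Theorem 4.1 hold when $\operatorname{int}C=\emptyset$ but $C-C$ is somewhere dense? Its sufficiency statements hold for such sets with the same proof. Proposition 4.1(i) supplies counterexamples for those with a large enough exposed face, such as the positive cone of $L^2[0,1]$, but our construction does not reach the others.

Second, can the metrizability of $Y$ be removed from Theorem 3.2? It is used only to replace a net by a sequence. A positive answer would extend Corollary 3.3 to arbitrary systems of convex inequalities with finitely supported multipliers.
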